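# Gradient Descent on the Feature Kernel Distillation Loss: A Transfer Law and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature Kernel Distillation (FKD) trains a student network to reproduce the inner products of a teacher's last-layer features. On multi-view data with a fraction $\mu$ of single-view inputs, He & Ozay (2022) bound the test error after distilling $E$ teachers by $(2^{-E-1}+\epsilon)\mu$. Their proof treats a surrogate update that needs one teacher kernel per class. We analyse the squared kernel loss itself, using one scalar teacher kernel and plain gradient descent from random initialisation. We determine, up to constants, how strongly the student learns each attribute that the teacher keeps separate: it inherits the teacher's strength or a floor set by the distillation weight, whichever is larger. A moderate weight gives test error at most $\exp(-C^{1/3})$ on $C$ classes, for every $E\ge1$, within $O(C^2)$ steps. Beyond a critical weight, which we locate up to a constant factor for saturated targets, the error jumps to at least $(2^{-E}-o(1))\mu$.

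## 1 Introduction & Background

Knowledge distillation (Hinton et al., 2015) usually matches the outputs of a student to those of a teacher. Relational methods match similarities between inputs instead (Tung & Mori, 2019; Park et al., 2019), so the two models need not share labels or architecture. He & Ozay (2022) express this through the *feature kernel* $k_\theta(x,x')=\langle h(x,\theta),h(x',\theta)\rangle$, where $h$ is the last-layer representation. On training data $\{(x_i,y_i)\}_{i=1}^N$, the FKD objective is

$$\mathcal L(\theta)+\frac{\lambda}{N^2}\sum_{i\ne i'}\big(k_\theta(x_i,x_{i'})-\tau K(x_i,x_{i'})\big)^2. \tag{1}$$

Here $\mathcal L$ is the average cross-entropy. We write the teacher's kernel as $\tau K$, with $K\in[0,1]$ and a scale hyperparameter $\tau$. As in their Algorithm 1, diagonal pairs are omitted.

The available theory uses the multi-view model of Allen-Zhu & Li (2020), in which each class has two attributes and standard training learns one of them. He & Ozay show that kernel comparisons can pass on the attributes known to an ensemble. The update they analyse, their Eq. (26), is not the gradient of (1). It starts from a trained student, thresholds both kernels, discards residuals of one sign, and compares the kernels class by class. The last change requires knowing which teacher channels belong to which student class. They leave other training schemes to future work.

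**Our contributions.** We prove guarantees for gradient descent on (1).

| | He & Ozay, Theorem 2 | This work |
|---|---|---|
| Update | two-phase surrogate | gradient descent on (1) |
| Teacher information | $C$ class-wise kernels | one scalar kernel |
| Distillation steps | $\tilde\Theta(C^{5.1}/\eta)$, $\eta\le1/\mathrm{poly}(C)$ | $O(C^2/\eta)$, $\eta\le1$ |
| Test error | $\le(2^{-E-1}+\epsilon)\mu$ | $\le\exp(-C^{1/3})$ for moderate $\lambda$ |
| Role of $\lambda$ | not treated | threshold, with a lower bound beyond it |

These results follow from a transfer law, Theorem 3, which makes no reference to the teacher's architecture or labels. Our analysis of the student is self-contained. We use earlier results only to describe trained teachers.

## 2 Motivation for Analysing the Kernel Loss Itself

A scalar kernel is unchanged when channels are permuted across classes. It therefore cannot tell the student which class should receive an attribute. The class-wise surrogate supplies this information directly. In (1) it must come from the labels, so the two loss terms have to be studied together.

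The surrogate also loses a useful effect. In standard training, the first attribute learnt drives the cross-entropy gradient almost to zero, and the second attribute stops growing. The squared loss in (1) penalises kernel values that are too large, which stops the first attribute before the gradient disappears. Truncating the residual removes this penalty.

> **Intuition: a floor under every attribute.** Suppose $m$ channels respond to an attribute with common strength $A$, and the target assigns the attribute a coefficient $\Lambda$. Their growth is proportional to $1+\beta A(\Lambda-mA^2)$. The constant comes from the labels, and $\beta$ is proportional to $\lambda$. Growth stops when $mA^2\asymp\max\{\Lambda,\Delta\}$, where $\Delta=(\sqrt m/\beta)^{2/3}$. An attribute unknown to the teacher still reaches the floor $\Delta$.

## 3 Theoretical Analysis for FKD

**Multi-view data.** We use the distribution of He & Ozay, detailed in App. A. Each of the $C$ classes has two orthonormal attributes $v_a,v_{\bar a}$, and we write $a\in c$ when $a$ belongs to class $c$. An input contains the attributes of its own class and about $2C^{0.2}$ weaker out-of-class attributes. In a single-view input, one in-class attribute is almost absent and the out-of-class attributes have strength $\Gamma$.

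Attribute $a$ occupies patches $\mathcal P_a(x)$ with coefficients $z_p$. Put $q_a(x)=\sum_{p\in\mathcal P_a(x)}z_p^4$, which is zero if $a$ is absent. Let $q$ have the law of $q_a(x)$ given that $a$ is an out-of-class attribute of a multi-view $x$. Set $S=\mathbb Eq^2=\Theta(1)$ and $\delta=C^{-0.2}$.

**Network & target kernel.** With $\varphi$ the smoothed ReLU of threshold $\varrho$, the network is

$$h_{c,r}(x)=\sum_{p}\varphi(\langle\theta_{c,r},x_p\rangle),\qquad f_c(x)=\sum_{r=1}^m h_{c,r}(x),\qquad \theta^0_{c,r}\sim\mathcal N(0,I/C).$$

Let $k_{\mathcal T}$ be the average feature kernel of $E$ such networks, trained on cross-entropy from independent initialisations. We first recall what is known.

**Theorem 1** (Allen-Zhu & Li, 2020; He & Ozay, 2022). *Take $C$ large, $m=\mathrm{polylog}(C)$, $\eta\le1/\mathrm{poly}(C)$ and $\mathrm{poly}(C)/\eta$ steps. With probability $1-e^{-\Omega(\log^2C)}$, standard training has test error in $[0.49\mu,0.51\mu]$. For fixed $E$ and $\epsilon>0$, the surrogate FKD update has test error at most $(2^{-E-1}+\epsilon)\mu$.*

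Our target is

$$K=\min\{k_{\mathcal T}/B,\,1\},\qquad B\ge B_0:=\varphi\big(0.3/(C_pm)\big)^2/E,$$

where the constant $C_p$ is the number of patches per attribute. For large $B$ nothing is clipped, and $\tau K$ is a multiple of $k_{\mathcal T}$. We call the choice $B=B_0$ *saturated*. The student's kernel is never clipped. We parametrise $\lambda$ by the *floor*

$$\Delta=\frac1\tau\Big(\frac{\sqrt m\,C^{0.6}}{4S^2\lambda}\Big)^{2/3}. \tag{2}$$

**Condition 1.** Let $H=m(1+1/\Delta)\log C$, and let $c_0$ be a large absolute constant. Assume

$$1/\mathrm{polylog}(C)\le\Delta\le\log C,\qquad 1/\mathrm{polylog}(C)\le\tau\le\varrho^2H^{-c_0}.$$

The student runs full-batch gradient descent on (1), with step size $\eta\le1$, for $T^*\in[T_0,T_0\log C]$ steps, where $T_0=10^4\varrho^3C^2/\eta$.

**Theorem 2** (FKD has negligible error, up to a critical weight). *Fix $E\ge1$. Assume the setup of App. A and Condition 1. There are constants $c_1,c_2>0$ such that, for large $C$, the following hold with probability $1-e^{-\Omega(\log^2C)}$.*

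*(a) Moderate weight. For any $B\ge B_0$, including the unclipped case, let $\Delta\ge5/S$. Then every training point is classified correctly, and the test error is at most $\exp(-C^{1/3})$.*

*(b) Sharp threshold. Let $B=B_0$. The teachers determine a set $\mathcal C_0$ of $(1-o(1))C$ classes such that the test error conditional on $y\in\mathcal C_0$ is*

$$\begin{cases}\le\exp(-C^{1/3})&\text{if }\Delta\ge c_1\Gamma^8,\\ (2^{-E}\pm o(1))\mu&\text{if }\Delta\le c_2\Gamma^8.\end{cases}$$

*(c) Large weight. If $B_0\le B\le\mathrm{polylog}(C)$ and $\Delta\le c_2\Gamma^8B_0/B$, the unconditional test error is at least $(2^{-E}-o(1))\mu$.*

The transfer law behind Theorem 2 holds for more general targets. Say that a class is *represented* in $x$ if $x$ contains one of its attributes.

**Definition 1.** A symmetric $K\in[0,1]$ on pairs of distinct training inputs is *admissible* if $K(x,x')\le\delta$ whenever $x,x'$ are multi-view and no class is represented in both. It *separates* class $c$ if, in addition, $K(x,x')\le\delta$ whenever $x,x'$ are multi-view, share no attribute, and $c$ is the only class represented in both.

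For $a,b\in c$, define

$$A_{ra}=\frac{\varphi(\langle\theta_{c,r},v_a\rangle)}{\sqrt\tau},\qquad \Phi_a=\sum_rA_{ra},\qquad \Phi_c=\sum_{a\in c}\Phi_a,\qquad G_{ab}=\sum_rA_{ra}A_{rb},$$

$$\Lambda_{ab}=\frac{C^{1.6}}{S^2N^2}\sum_{i\ne i'}K(x_i,x_{i'})\,q_a(x_i)\,q_b(x_{i'}).$$

The $2\times2$ matrices $G_c$ and $\Lambda_c$ collect the class-$c$ coefficients of the student and target kernels. They appear only in the analysis. Let $\bar G=2\max_c\|\Lambda_c\|_F+4\Delta$.

**Theorem 3** (Transfer law). *Assume the setup of App. A and Condition 1. For large $C$, with probability $1-e^{-\Omega(\log^2C)}$, the following hold at step $T^*$ for every admissible $K$.*

*(i) For every training input, and for a fresh input with probability at least $1-\exp(-C^{1/3})$ over its Gaussian noise,*
$$f_c(x)/\sqrt\tau=\textstyle\sum_{a\in c}q_a(x)\Phi_a\pm C^{-0.1}\quad\text{for all }c.$$

*(ii) For every class $c$ and attribute $a$,*
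$$0.5\sqrt m\,\Delta^{3/2}/\bar G\le\Phi_c\le\sqrt{2m\bar G},\qquad \Phi_a\ge0.4\,\Delta^{3/2}/(m\bar G).$$

*(iii) If $K$ separates $c$, then for each $a\in c$,*
$$\tfrac16\sqrt{m\max\{\Lambda_{aa},\Delta\}}\le\Phi_a\le2\sqrt{m\max\{\Lambda_{aa},\Delta\}}.$$
*If also $\Delta\le1$, then $\|G_c-\Lambda_c\|_F=O(\Delta^{3/4})$.*

*Proof outline.* Lemma 2 reduces a gradient step to one $m\times2$ system per class. Lemma 3 bounds this system with a potential, and shows that correlations with noise and with wrong-class attributes barely move. Lemma 4 then gives every attribute a floor. Lemma 5 obtains the sharp law by comparing each channel with one that responds to a single attribute. App. C applies the law to trained ensembles.

## 4 FKD in Practice

**Choosing the weight.** By (2), the critical weight in Theorem 2(b) has order $\sqrt m\,C^{0.6}\tau^{-3/2}\Gamma^{-12}$. Beyond it, the student fails on the attributes that all teachers missed. Thus the bound $2^{-E-1}\mu$ for the surrogate does not extend to (1) at all weights.

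**Fidelity.** At both $\Delta=c_1\Gamma^8$ and $\Delta=c_2\Gamma^8$, the student matches the target coefficients of separated classes to within $O(\Gamma^6)=o(1)$. The two test errors are very different, so close agreement with the teacher is not enough to select $\lambda$.

**What the teacher contributes.** The target $K=0$ is admissible. The removal of the $2^{-E-1}\mu$ term therefore comes from the penalty on the student's own kernel. The teacher determines which attributes rise above the floor, and hence the error at large weights.

## 5 Related Work

**Distillation theory.** He & Ozay (2022) is the closest work. The data model, the description of trained teachers, and the method of controlling noise and wrong-class correlations by induction are due to Allen-Zhu & Li (2020). For output matching, they prove error at most $0.26\mu$ with one teacher and $0.01\mu$ with polylogarithmically many. Xie et al. (2026) study distillation in different models, including as variance reduction for SGD.

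**Learning every view.** Masked pretraining (Pan et al., 2022), Midpoint Mixup (Chidambaram et al., 2022), FixMatch (Li et al., 2024) and feature-removing augmentation (Li et al., 2025) learn both attributes in variants of this model. All four alter the inputs, whereas (1) uses only the original training set.

**Distillation as regularisation.** Pezeshki et al. (2021) penalise logits to stop one feature from starving others of gradient, and Cogswell et al. (2016) penalise feature covariances. Our floor is an effect of the same kind. Yuan et al. (2020) observe gains from distillation without a real teacher, and Stanton et al. (2021) observe that higher fidelity need not improve accuracy. Section 4 gives provable counterparts for kernels.

## 6 Conclusion

On multi-view data, gradient descent on the FKD loss needs only a scalar teacher kernel. It reaches negligible error at moderate weights and inherits the teachers' gaps at large weights.

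**Limitations & future work.** Like He & Ozay, we use full batches and a fixed last layer, and we do not cover the correlation normalisation of their practical algorithm. We scale the target down so that the student stays in the quartic part of its activation, and we control training over a window of logarithmic relative width. App. A includes a symmetry assumption that they do not state. Theorem 2(b) leaves out $o(C)$ classes in which a teacher's initialisation is nearly tied.

# Appendix

## A Setup for Multi-View Data

Write $\ell=\log C$, $s=C^{0.2}$ and $\nu=s/C$, so that $\delta\nu=1/C$. An input has $P=C^2$ patches in $\mathbb R^d$ and is generated as follows.

1. Draw $y$ uniformly. The input contains both attributes of $y$, and each other attribute independently with probability $\nu$. Independently, it is single-view with probability $\mu$.
2. Each attribute $a$ present receives its own set $\mathcal P_a(x)$ of $C_p$ patches. On these, $x_p=z_pv_a+\sum_b\alpha_{p,b}v_b+\xi_p$ with $z_p\ge0$. The remaining *background* patches omit the first term.
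3. The feature noise satisfies $\alpha_{p,b}\in[0,C^{-1.5}]$. Given everything else, the $\xi_p$ are independent, with law $\mathcal N(0,\sigma_p^2I)$ on attribute patches and $\mathcal N(0,I/(Cd))$ on background patches.
4. In a multi-view input, in-class attributes have $\sum z_p\in[1,2)$ and $\sum z_p^4=1$. Out-of-class attributes have $\sum z_p=0.4$.
5. In a single-view input, a uniformly chosen *visible* in-class attribute has $\sum z_p=1$, and the other has $\sum z_p=C^{-0.2}$. Out-of-class attributes have $\sum z_p=\Gamma$.

In particular $z_p\le1$, $q_a\le1$, and $C_p^{-3}(\sum z_p)^4\le q_a\le(\sum z_p)^4$. The activation is $\varphi(z)=z_+^4/(4\varrho^3)$ for $z\le\varrho$, and $\varphi(z)=z-3\varrho/4$ otherwise.

As in He & Ozay, $N=C^{1.2}/\mu$, the quantities $d$ and $1/\mu$ are polynomial in $C$, and $m$, $1/\varrho$, $1/\Gamma$ are polylogarithmic. We take these large enough for Theorem 1 and for

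$$\mu\le C^{-2},\qquad d\ge C^5,\qquad m\ge\ell^3,\qquad\Gamma\le1/m,\qquad\sigma_p\sqrt d\le\ell^{-2}.$$

Their proof also takes $\Gamma\ll1/m$. Finally, we assume that the law of $q$ in Section 3 is the same for all attributes, which is automatic when $C_p=1$. Put $\Lambda^*=(\mathbb Eq)^2/S^2\in[1,1/S]$.

## B Proof of Theorem 3

### B.1 Rescaling & concentration

Constants may depend on $C_p$. The notation $\tilde O,\tilde\Omega$ hides powers of $H$ whose exponents are absolute and independent of $c_0$. In particular, it hides no power of $\tau$. Define

$$\omega=(4\varrho^3\sqrt\tau)^{1/4},\quad \varsigma=\frac1{\omega\sqrt C},\quad\zeta=\frac{3\varsigma}\ell,\quad\varepsilon=\frac{\eta\omega^2}{\varrho^3C},\quad\beta=\frac{\sqrt m}{\Delta^{3/2}}.$$

Then $\omega\le\sqrt2\varrho H^{-c_0/8}$, $\varepsilon\le\delta$, and $C^{-1/2}\le\varsigma\le C^{-1/2}\mathrm{polylog}(C)$. We call $\varepsilon t$ the *time* at step $t$. Training ends between times $10^4/\varsigma^2$ and $10^4\ell/\varsigma^2$. For a sequence $X^t$, write $\dot X=(X^{t+1}-X^t)/\varepsilon$.

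For a channel $j=(c,r)$, put

$$w_j=\theta_j/\omega,\quad u_{ja}=\langle w_j,v_a\rangle,\quad g_j(x)=\sum_p\langle w_j,x_p\rangle_+^4,\quad\tilde k(x,x')=\sum_jg_j(x)g_j(x').$$

Within a class, we index channels by $j$ or $r$. Let $\hat{\mathbb E}$ be the training average. For a training input $x$, let $\hat{\mathbb E}'=N^{-1}\sum_{x'\ne x}$.

While all arguments of $\varphi$ are at most $\varrho$, we have $h_j=\sqrt\tau g_j$ and $A_{ja}=(u_{ja})_+^4$. By (2), $4\lambda\tau^{3/2}C=\beta/(S\nu)^2$. With $\pi_c$ the softmax probability, gradient descent is then exactly

$$\dot w_j=\hat{\mathbb E}\Big[R_j(x)\sum_p\langle w_j,x_p\rangle_+^3\,x_p\Big], \tag{3}$$

$$R_j(x)=C\big(1\{y=c\}-\pi_c(x)\big)+\frac{\beta\,Q_j(x)}{(S\nu)^2},\qquad Q_j(x)=\hat{\mathbb E}'\big[(K-\tilde k)(x,x')\,g_j(x')\big].$$

Let $I_a(x)$ indicate that $x$ contains $a$, and $J_c(x)$ that $c$ is represented in $x$. Call a class-$c$ channel *live* if $\max_{a\in c}u^0_{ja}\ge\varsigma/20$. Call it *pure for* $a\in c$ if $u_{ja}^0\ge\varsigma/20$ and $u^0_{j\bar a}\le-\varsigma/20$.

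**Lemma 1.** *With probability $1-e^{-\Omega(\ell^2)}$, the following hold for all indices, with $c\ne c'$.*

1. *Each training input has at most $4s$ attributes. Moreover,*
$$\hat{\mathbb E}1\{y=c\}=(1\pm\delta)/C,\quad\hat{\mathbb E}1\{\text{single-view}\}=O(C^{-2}),\quad\hat{\mathbb E}J_c=O(\nu),\quad\hat{\mathbb E}J_cJ_{c'}=O(\nu^2),$$
$$\hat{\mathbb E}I_aI_{\bar a}=O(\delta\nu),\quad\hat{\mathbb E}q_a=\nu(\mathbb Eq\pm O(\delta)),\quad\hat{\mathbb E}q_a^2=\nu(S\pm O(\delta)).$$
2. *Training patches have norm at most $2$. Their noise vectors $\xi$ have norm at most $2/\ell^2$ on attribute patches and $2/\sqrt C$ on background patches. The inner product of $\xi$ with any attribute, or any other training patch, is at most $2\ell/\sqrt d$ in absolute value.*
3. *$|u^0_{ja}|\le\varsigma\ell$, $|\langle w_j^0,\xi\rangle|\le\varsigma\ell\|\xi\|$ and $\|w_j^0\|\le2\varsigma\sqrt d$.*
4. *Each class has at least $0.7m$ live channels, and each attribute has at least $0.22m$ pure channels.*

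*Proof.* Item 1 follows from Chernoff bounds, since $N\ge C^{3.2}$. Items 2 and 3 are Gaussian tail bounds. A channel is live with probability above $0.72$, and pure for $a$ with probability above $0.23$. Item 4 follows from Hoeffding's inequality and $m\ge\ell^3$. Take a union bound over these polynomially many events. ∎

We work on this event, which does not involve $K$. It implies $0\le\Lambda_{ab}\le(1+o(1))\Lambda^*$, so $\bar G=\tilde O(1)$.

### B.2 A single gradient step

Our induction hypothesis is that, for every channel $j=(c,r)$:

- **(I1)** $\|G_c\|_F\le\bar G$, and $u_{ja}\ge-1$ for $a\in c$.
- **(I2)** $|u_{ja}-u^0_{ja}|\le\varsigma$ for $a\notin c$.
- **(I3)** $|\langle w_j-w_j^0,\xi\rangle|\le1/C$ for every training noise vector $\xi$.

By (I1), $|u_{ja}|=\tilde O(1)$ for $a\in c$. Dropping class subscripts, define the $m\times2$ matrix

$$D_{ja}=1+\beta\big(A(\Lambda-G)\big)_{ja}.$$

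**Lemma 2.** *Suppose (I1)–(I3) hold at the current step. Let $j=(c,r)$ and $u=u_{ja}$.*

*(a) If $a\in c$, then $\dot u=u_+^3D_{ja}\pm\tilde O(\delta)$. If also $u\le0$, then $|\dot u|=\tilde O(\varsigma^3)$.*

*(b) If $a\in c$, $u\ge\varsigma/20$ and $\beta(AG)_{ja}\le0.95$, then $\dot u\ge u^3/25$.*

*(c) If $a\in c$ and $K$ separates $c$, then $\Lambda_{a\bar a}=O(\delta)$, and $u\le0$ implies $\dot u\le O(\varsigma^3/\ell^3)$.*

*(d) If $a\notin c$, then $|\dot u|\le2\varsigma^3/\ell^3$.*

*(e) $\|\dot w_j\|=\tilde O(1)$, and $|\langle\dot w_j,\xi\rangle|=\tilde O(C^{-2.2})$ for every training noise vector $\xi$.*

*Proof.* **Activations.** Feature noise contributes at most $C^{-1.5}(\tilde O(1)+4C\varsigma\ell)\le5\varsigma\ell/\sqrt C$ to $\langle w_j,x_p\rangle$. With (I3), this gives

$$\langle w_j,x_p\rangle=z_pu_{jb}\pm\zeta\qquad(p\in\mathcal P_b(x)).$$

For $b\notin c$ this is at most $3\varsigma\ell\le C^{-0.45}$ in absolute value. On background patches, $|\langle w_j,x_p\rangle|\le8\varsigma\ell/\sqrt C\le C^{-0.95}$. Hence

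$$g_j=\sum_{b\in c}A_{jb}q_b\pm\tilde O(\varsigma)J_c\pm O(C^{-1.6}),\qquad\sum_p\langle w_j,x_p\rangle_+^3\le\tilde O(1)J_c+O(C^{-0.85}). \tag{4}$$

For large $c_0$, all unscaled pre-activations are at most $\tilde O(\omega)\le\varrho$, so (3) applies. All logits lie in $[0,\tilde O(\sqrt\tau)]\subset[0,1]$, so $C\pi_c\le e$.

**The kernel residual.** Let $n_c(x,x')$ count the classes other than $c$ that are represented in both inputs. Lemma 1 gives $n_c\le4s$ and $\hat{\mathbb E}'[n_cJ_c(x')]=O(s\nu^2)=o(\delta\nu)$. By (4),

$$\tilde k(x,x')=\sum_{b,b'\in c}q_b(x)G_{bb'}q_{b'}(x')\pm\tilde O(n_c+\delta).$$

Also $\hat{\mathbb E}'[q_bq_{b'}]=S\nu1\{b=b'\}\pm O(\delta\nu)$. Set $\kappa_b(x)=\hat{\mathbb E}'[K(x,x')q_b(x')]\in[0,O(\nu)]$. Then, for every training input $x$,

$$Q_j(x)=\sum_{b\in c}\big[A_{jb}\kappa_b(x)-S\nu\,q_b(x)(AG)_{jb}\big]\pm\tilde O(\delta\nu). \tag{5}$$

Let $x$ be multi-view and $b\in c$. We claim that

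$$\kappa_b(x)=O(\delta\nu)\quad\text{if }J_c(x)=0,\text{ or if }K\text{ separates }c\text{ and }I_b(x)=0. \tag{6}$$

Indeed, in either case Definition 1 gives, for every $x'$ containing $b$,

$$K(x,x')\le\delta+n_c(x,x')+I_{\bar b}(x')+1\{x'\text{ single-view}\}. \tag{7}$$

Each of the four terms contributes $O(\delta\nu)$ to $\kappa_b(x)$.

By (5), $|R_j|\le C1\{y=c\}+\tilde O(1/\nu)$ everywhere. By (6), $|R_j|=\tilde O(\delta/\nu)$ on multi-view inputs with $J_c=0$. The first bound and (4) give

$$\hat{\mathbb E}\Big[|R_j|\sum_p\langle w_j,x_p\rangle_+^3\Big]=\tilde O(1). \tag{8}$$

**Part (e).** The norm bound follows from (8). In $\langle\dot w_j,\xi\rangle$, the patch containing $\xi$ contributes $\tilde O(C/N)$. All other patches together contribute $\tilde O(d^{-1/2})$.

**Projection on an attribute.** We have $\langle x_p,v_a\rangle=z_p1\{p\in\mathcal P_a(x)\}\pm2C^{-1.5}$. By (8), the error term contributes $\tilde O(C^{-1.5})=\tilde O(\omega^3)\varsigma^3$ to $\dot u$. For large $c_0$, therefore,

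$$\dot u=\hat{\mathbb E}[R_j\psi]\pm\varsigma^3/\ell^3,\qquad\psi(x)=\sum_{p\in\mathcal P_a(x)}z_p\langle w_j,x_p\rangle_+^3. \tag{9}$$

**Part (d).** Here $\psi\le\tilde O(\varsigma^3)I_a$. Among inputs containing $a$, those that are single-view or have $J_c=1$ have total mass $O(\nu^2)$. Hence $\hat{\mathbb E}[|R_j|I_a]\le O(C\nu^2)+\tilde O(\delta)=\tilde O(\delta)$, and (9) gives (d).

**Parts (a)–(c).** Let $a\in c$ and $\chi=\zeta u_+^2+\zeta^3$. Then $\psi=q_au_+^3\pm O(\chi)I_a$ and $0\le\psi\le2(u_++\zeta)^3I_a$. Substitute (5) into (9). The contributions of $C\pi_c$, of $q_{\bar a}(x)$, and of the error in (5) are each $\tilde O(\delta)(u_++\zeta)^3$. Thus

$$\dot u=Y+\beta\sum_{b\in c}A_{jb}Y_b-\beta(AG)_{ja}Y'\pm\tilde O(\delta)(u_++\zeta)^3\pm\varsigma^3/\ell^3, \tag{10}$$

where

$$Y=C\,\hat{\mathbb E}[1\{y=c\}\psi],\qquad Y_b=\frac{\hat{\mathbb E}[\kappa_b\psi]}{(S\nu)^2},\qquad Y'=\frac{\hat{\mathbb E}[q_a\psi]}{S\nu}.$$

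These quantities are nonnegative. Note that $\Lambda_{ab}=\hat{\mathbb E}[q_a\kappa_b]/(S\nu)^2$, and that $q_a=1$ on multi-view inputs of class $c$. By Lemma 1, $Y$, $Y_b$ and $Y'$ equal $u_+^3$, $\Lambda_{ab}u_+^3$ and $u_+^3$ respectively, up to $O(\delta u_+^3+\chi)$. This proves (a).

If $u\ge\varsigma/20$, then $\zeta\le60u/\ell$. Both $Y$ and $Y'$ are then $(1\pm o(1))u^3$, and the errors in (10) are $o(u^3)$. Dropping the $Y_b$ terms proves (b).

Suppose $K$ separates $c$. By (6), $\kappa_{\bar a}=O(\delta\nu)$ on inputs containing $a$, outside a set of mass $O(\delta\nu)$. So $\Lambda_{a\bar a}=O(\delta)$ and $Y_{\bar a}=O(\delta)(u_++\zeta)^3$. If $u\le0$, then also $A_{ja}=0$ and $Y=O(\zeta^3)$. Now (10) proves (c). ∎

### B.3 Closing the induction

We repeatedly use the following *barrier argument*. Suppose $|\dot X|=\tilde O(1)$, and $\dot X\le-\tilde\Omega(1)$ whenever $X\ge X_0$. Once $X\le X_0$, it stays below $X_0+\tilde O(\varepsilon)$, since it can overshoot by only one step. If initially $X-X_0\le\tilde O(1)$, this happens within time $\tilde O(1)$.

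**Lemma 3.** *(I1)–(I3) hold throughout training.*

*Proof.* They hold initially. Assume that they hold up to step $t$. Summing Lemma 2(d) and (e) over time at most $10^4\ell/\varsigma^2$ gives drifts $O(\varsigma/\ell^2)$ and $\tilde O(C^{-1.2})$. This proves (I2) and (I3) at step $t+1$. By Lemma 2(a), an own-class coordinate never falls below $-\tilde O(\varepsilon+\varsigma)\ge-1$.

It remains to bound $G$. Fix a class and let

$$V=\tfrac\beta4\big(\|G\|_F^2-2\langle G,\Lambda\rangle\big)-\Phi_c,\qquad\mathcal E=\sum_{r,a}(u_{ra})_+^6D_{ra}^2.$$

We have $\partial V/\partial u_{ra}=-4(u_{ra})_+^3D_{ra}$, and the second derivatives are $\tilde O(1)$ along a step. Lemma 2(a) and $\varepsilon\le\delta$ give

$$\dot V=-4\mathcal E\pm\tilde O(\delta). \tag{11}$$

Since $G$ and $\Lambda$ have nonnegative entries,

$$-\langle A,D\rangle=4V+\beta\langle G,\Lambda\rangle+3\Phi_c\ge4V.$$

By Cauchy–Schwarz, $|\langle A,D\rangle|\le\tilde O(\sqrt{\mathcal E})$. So $V\ge\beta\Delta^2/8$ forces $\dot V\le-\tilde\Omega(1)$. Initially $|V|=\tilde O(\varsigma^4)$, and the barrier argument gives $V\le\beta\Delta^2/4$ at step $t+1$.

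Cauchy–Schwarz also gives

$$\Phi_c\le\sqrt{2m\|G\|_F}. \tag{12}$$

With $X=\|G\|_F/\Delta$, these bounds yield $X(X-2\|\Lambda\|_F/\Delta)\le1+4\sqrt{2X}$. If $\|G\|_F>\bar G$, then $X>4$ and $4X<1+4\sqrt{2X}$, which is impossible. ∎

### B.4 Growth of all attributes

**Lemma 4.** *From time $7000/\varsigma^2$ on, every live channel has $\max_{a\in c}A_{ra}\ge0.75/(\beta\bar G)$, and every attribute has $\max_rA_{ra}\ge0.4/(\beta\sqrt m\,\bar G)$.*

*Proof.* At the larger coordinate $a$ of a channel,

$$(AG)_{ra}\le A_{ra}(G_{aa}+G_{a\bar a})\le\sqrt{1.5}\,\bar GA_{ra}.$$

Thus $\beta(AG)_{ra}\le0.95$ while $A_{ra}\le0.77/(\beta\bar G)$.

At a channel maximising $A_{ra}$ for fixed $a$, we have $G_{a\bar a}\le A_{ra}\sqrt{m\bar G}$ and $A_{r\bar a}\le\sqrt{\bar G}$. Hence $(AG)_{ra}\le2\sqrt m\,\bar GA_{ra}$. Thus $\beta(AG)_{ra}\le0.95$ while $A_{ra}\le0.47/(\beta\sqrt m\,\bar G)$.

In either case, let $X$ be the corresponding maximum of the coordinates $u$. Initially $X\ge\varsigma/20$. While $X^4$ is below the level just found, Lemma 2(b) gives $\dot X\ge X^3/25$, so $X^{-2}$ decreases by at least $\varepsilon/15$ per step. The level is therefore reached by time $6000/\varsigma^2+\varepsilon$. Afterwards $X^4$ can undershoot it by only $\tilde O(\varepsilon)$. ∎

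### B.5 The sharp law for separated classes

**Lemma 5.** *If $K$ separates $c$, then Theorem 3(iii) holds from time $10^4/\varsigma^2$ on.*

*Proof.* Fix $a\in c$, and abbreviate $u_r=(u_{ra})_+$, $A_r=A_{ra}$ and $D_r=D_{ra}$. Since $\Lambda_{a\bar a}=O(\delta)$,

$$D_r\le1+\beta A_r(\Lambda_{aa}-G_{aa})+\tilde O(\delta). \tag{13}$$

Let $*$ be any pure channel for $a$. By Lemma 2(c), $u_{*\bar a}\le-\varsigma/20+O(\varsigma/\ell^2)<0$ throughout training. Hence

$$D_*=1+\beta A_*(\Lambda_{aa}-G_{aa}). \tag{14}$$

By Lemma 4, $u_*\ge\tilde\Omega(1)$ from time $7000/\varsigma^2$ on. Steps 2–4 below start after this time. Each takes time $\tilde O(1)=o(\varsigma^{-2})$.

**Step 1: upper bound.** Suppose $G_{aa}\ge\Lambda_{aa}+1.5\Delta$. The power-mean inequality gives $\sum_ru_r^{14}\ge\sqrt{G_{aa}/m}\sum_ru_r^{10}$. By Lemma 2(a) and (13),

$$\dot G_{aa}\le8\sum_ru_r^{10}(1-1.5\beta\Delta u_r^4)+\tilde O(\delta)\le8(1-1.5^{3/2})\sum_ru_r^{10}+\tilde O(\delta)\le-\tilde\Omega(1).$$

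Initially $G_{aa}=o(\Delta)$, so $G_{aa}\le\Lambda_{aa}+2\Delta$ throughout. The upper bound follows from $\Phi_a\le\sqrt{mG_{aa}}$.

**Step 2: pure channels catch up.** Put $U=\bar G^{1/8}$, so that $u_r\le U$ for all $r$. For a given channel $r$, let

$$X=u_*^{-6}-\max\{u_r,u_*\}^{-6}.$$

Both $X$ and $|\dot X|$ are $\tilde O(1)$. If $X\ge U^{-6}/20$, then $u_r-u_*\ge\tilde\Omega(1)$. In that case, (13) and (14) give

$$\dot X=-6\Big(\frac{D_*}{A_*}-\frac{D_r}{A_r}\Big)\pm\tilde O(\delta)\le-6\Big(\frac1{A_*}-\frac1{A_r}\Big)+\tilde O(\delta)\le-\tilde\Omega(1).$$

By the barrier argument, $X\le U^{-6}/10$ from some point on. Then $u_r^6\le u_*^6/0.9$ for all $r$, and so $G_{aa}\le1.2\,mA_*^2$.

**Step 3: lower bound.** After Step 2, suppose $mA_*^2\le0.8\max\{\Lambda_{aa},\Delta\}$. If the maximum is $\Lambda_{aa}$, then (14) gives $D_*\ge1$. If it is $\Delta$, then $D_*\ge1-1.2\cdot0.8^{3/2}>0.1$. In both cases $\dot u_*\ge\tilde\Omega(1)$. The barrier argument for $-u_*$ gives

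$$A_*\ge0.88\sqrt{\max\{\Lambda_{aa},\Delta\}/m}.$$

Summing over at least $0.22m$ pure channels proves the lower bound.

**Step 4: fidelity.** Choose a pure channel $*(a)$ for each $a\in c$. By (14), $\beta(\Lambda_{aa}-G_{aa})\le D_{*(a),a}/A_{*(a),a}\le\tilde O(\sqrt{\mathcal E})$. Therefore

$$\beta\|G-\Lambda\|_F^2=\Phi_c-\langle A,D\rangle+\beta\langle\Lambda,\Lambda-G\rangle\le\Phi_c+\tilde O(\sqrt{\mathcal E}+\delta).$$

The potential $V'=\frac\beta4\|G-\Lambda\|_F^2-\Phi_c$ thus satisfies $V'\le\tilde O(\sqrt{\mathcal E}+\delta)$. It differs from $V$ by a constant, so by (11) it decreases at rate $\tilde\Omega(1)$ whenever $V'\ge\beta\Delta^2/8$. The barrier argument gives $V'\le\beta\Delta^2/4$. With (12),

$$\|G-\Lambda\|_F^2\le\Delta^2+4\sqrt{2\bar G}\,\Delta^{3/2}.$$

For $\Delta\le1$ we have $\bar G=O(1)$, so the right side is $O(\Delta^{3/2})$. ∎

### B.6 Completing the proof of Theorem 3

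Part (iii) is Lemma 5. Part (ii) follows from (12) and Lemma 4, since each class has at least $0.7m$ live channels. For training inputs, part (i) follows from (4).

Consider a fresh input. Lemma 2(e) gives $\|w_j\|\le2\varsigma\sqrt d+\tilde O(C)\le3\varsigma\sqrt d$. So $\langle w_j,\xi_p\rangle$ is Gaussian, with standard deviation at most $3\varsigma$ on attribute patches and $3\varsigma/\sqrt C$ on background patches. These inner products are all at most $C^{-0.3}$ and $C^{-0.8}$ in absolute value, respectively, except with probability

$$2CmP\exp(-C^{0.36}/2)\le\exp(-C^{1/3}).$$

On this event, the patches of class-$c$ attributes contribute $\sum_{a\in c}A_{ja}q_a\pm\tilde O(C^{-0.3})$ to $g_j$. The other attribute patches, at most $2CC_p$ in number, contribute $O(C^{-0.2})$. The background contributes $O(C^{-1.2})$. Summing over the $m$ channels proves (i). ∎

## C Proof of Theorem 2

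### C.1 The ensemble target

For a teacher with initialisation $\theta^0$, say that $a\in c$ *wins* if

$$\max_r\langle\theta^0_{c,r},v_a\rangle_+\ge(1+\log^{-2}m)\max_r\langle\theta^0_{c,r},v_{\bar a}\rangle_+.$$

We use the following results of Allen-Zhu & Li (2020), in the form recorded by He & Ozay (2022, Apps. C.1, C.2 and C.5).

**Fact 1.** *Each class has a winning attribute with probability $1-o(1)$. With probability $1-e^{-\Omega(\ell^2)}$, a network trained on cross-entropy as in Theorem 1 satisfies the following, for every channel $(c,r)$ and every multi-view training input.*

- **(T1)** *On patches of $a\in c$, the pre-activation is $z_p\langle\theta_{c,r},v_a\rangle\pm C^{-1/2}\mathrm{polylog}(C)$. Its absolute value is at most $C^{-1/2}\mathrm{polylog}(C)$ on other attribute patches, and at most $C^{-1}\mathrm{polylog}(C)$ on background patches. The channel's output is at most $\mathrm{polylog}(C)$.*
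- **(T2)** *If $a\in c$ wins, the pre-activations on patches of $\bar a$ are at most $C^{-1/2}\mathrm{polylog}(C)$ in absolute value.*
- **(T3)** *$\sum_r\sum_{a\in c}\langle\theta_{c,r},v_a\rangle_+\ge\Omega(\ell)$.*

Let $\mathcal C_0$ be the set of classes in which every teacher has exactly one winner. Call an attribute of such a class *known* if it wins for some teacher, and *missed* otherwise. Each class in $\mathcal C_0$ has a known attribute.

Both attributes win only if both maxima vanish, which has probability $4^{-m}$. By symmetry, a given attribute is therefore a teacher's sole winner with probability $1/2-o(1)$. These events are independent across teachers and classes. By Hoeffding's inequality, with probability $1-e^{-\Omega(\sqrt C)}$ we have $|\mathcal C_0|=(1-o(1))C$, and a fraction $2^{-E}\pm o(1)$ of all attributes is missed.

**Lemma 6.** *For every $B\ge B_0$, the target $K$ is admissible and separates each class in $\mathcal C_0$. Missed attributes have $\Lambda_{aa}=O(\delta)$. Known attributes have $\Lambda_{aa}\ge(1-o(1))\Lambda^*B_0/B$.*

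*Proof.* Call a teacher channel *silent* on $x$ if its output is at most $C^{-1.8}\mathrm{polylog}(C)$. Let $x$ be a multi-view training input. By (T1) and (T2), a class-$c$ channel is silent on $x$ if $c$ is not represented in $x$, or if $x$ lacks that teacher's winner in $c$.

If every channel is silent on at least one of two multi-view inputs, then

$$K(x,x')\le C^{-0.8}\mathrm{polylog}(C)/B_0\le\delta.$$

This proves admissibility and separation. For a missed attribute $a$, it also proves (7) with $b=a$ for every multi-view $x$. Hence $\kappa_a(x)=O(\delta\nu)$ on multi-view inputs, and $\Lambda_{aa}=O(\delta)$.

Now let $a$ be known, and take a teacher for which it wins. A multi-view training input of class $c$ has a patch of $\bar a$ with $z_p\ge1/C_p$. Comparing (T1) and (T2) on this patch gives $|\langle\theta_{c,r},v_{\bar a}\rangle|\le C^{-1/2}\mathrm{polylog}(C)$ for all $r$. By (T3), some channel has $\langle\theta_{c,r},v_a\rangle\ge1/m$.

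Every multi-view input containing $a$ has a patch of $a$ with $z_p\ge0.4/C_p$. By (T1), $k_{\mathcal T}\ge B_0$, and hence $K\ge B_0/B$, on all multi-view training pairs that share $a$. Lemma 1 gives the bound on $\Lambda_{aa}$. ∎

### C.2 Completing the proof of Theorem 2

We compare logits in units of $\sqrt\tau$, using Theorem 3(i). Every margin below is at least $1/\mathrm{polylog}(C)$, so the error $C^{-0.1}$ does not affect the prediction.

**Part (a).** We have $\|\Lambda_c\|_F\le(2+o(1))/S\le\Delta/2$, so $\bar G\le5\Delta$. Theorem 3(ii) gives

$$0.1\sqrt{m\Delta}\le\Phi_c\le\sqrt{10m\Delta},\qquad\Phi_a\ge0.08\sqrt\Delta/m.$$

On a multi-view input, the correct logit is at least $0.1\sqrt{m\Delta}$. Every other logit is at most $0.4^4\sqrt{10m\Delta}<0.082\sqrt{m\Delta}$.

On a single-view input, the correct logit is at least $0.08C_p^{-3}\sqrt\Delta/m$. Every other logit is at most $\Gamma^4\sqrt{10m\Delta}\le4\sqrt\Delta\,m^{-3.5}$. Thus every input covered by Theorem 3(i) is classified correctly.

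**Part (c).** Take a single-view input whose visible attribute is missed. By Lemma 6 and Theorem 3(iii), its correct logit is at most $(2+o(1))\sqrt{m\Delta}$.

There are $\Omega(C)$ known attributes, so with probability $1-e^{-\Omega(s)}$ the input contains one from another class. That class has logit at least

$$\tfrac17C_p^{-3}\Gamma^4\sqrt{m\Lambda^*B_0/B}.$$

With $c_2=\Lambda^*/(441C_p^6)$, this is at least $3\sqrt{m\Delta}$, and the input is misclassified. Such inputs have probability $(2^{-E}\pm o(1))\mu$. Since $\exp(-C^{1/3})=o(\mu)$, part (c) follows.

**Part (b).** Let $B=B_0$ and $\bar\Lambda=\max\{\Lambda^*,\Delta\}$. Then $\bar G\le(8+o(1))\bar\Lambda$, so every class has $\Phi_c\le(4+o(1))\sqrt{m\bar\Lambda}$. Every known attribute has $\Phi_a\ge(\frac16-o(1))\sqrt{m\bar\Lambda}$.

Since $4\cdot0.4^4<1/6$, multi-view inputs with $y\in\mathcal C_0$ are classified correctly. Since $\Gamma=o(1)$, so are single-view inputs whose visible attribute is known.

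It remains to consider single-view inputs whose visible attribute is missed. Their correct logit is at least $\frac16C_p^{-3}\sqrt{m\Delta}$, and every other logit is at most $(4+o(1))\Gamma^4\sqrt{m\bar\Lambda}$. If $\Delta\ge c_1\Gamma^8$ with $c_1=900C_p^6\Lambda^*$, they are classified correctly. If $\Delta\le c_2\Gamma^8$, all but an $o(1)$ fraction are misclassified, by the proof of (c). Conditional on $y\in\mathcal C_0$, these inputs have probability $(2^{-E}\pm o(1))\mu$, which proves (b). ∎
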